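# Is the median the most efficient quantile for normal longitudinal data? Sharp rates and the zeros of Hermite polynomials

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For independent normal errors, the median is the most efficient regression quantile. In this paper, we ask whether this remains true for quantile estimating equations with a Gaussian-copula correlation matrix. We compare asymptotic covariances under normal errors, the correct correlation matrix and unit leverage weights. The median is best for every design under the exchangeable and AR(1) structures with nonnegative correlation. Over all designs and all correlation matrices of $n$ visits, however, every other fixed level $\tau$ can beat it by a factor that diverges with $n$. The order of the largest factor depends on the arithmetic of $z=\Phi^{-1}(\tau)$. It is $n/(\log n)^{2m-1}$ when $m-1$ is the least even degree of a Hermite polynomial vanishing at $z$, and in particular $n/(\log n)^5$ at $\tau=\Phi(\pm1)$. It is $(\log n)^{2+o(1)}$ for almost every $\tau$, and $\log n$ when $z^2/\pi^2$ is a nonzero rational number. Matching upper and lower bounds are proved in each case.

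**KEYWORDS** Correlation matrix; Gaussian copula; Hermite polynomials; quantile estimating equations; relative efficiency

## 1. Introduction

The choice of quantile level affects the precision of a quantile regression (QR). When the errors do not depend on the covariates, all levels estimate the same slopes, so their variances can be compared directly. Koenker and Bassett [1] showed that, for independent errors, the asymptotic covariance is proportional to $\tau(1-\tau)/f^2(F^{-1}(\tau))$. For normal errors this factor is smallest at the median, whatever the design. Zou and Yuan [2] and Zhao and Xiao [3] improved efficiency by combining several levels.

For longitudinal data, Jung [4] weighted the quantile scores by their inverse covariance matrix. Fu and Wang [5] obtained this matrix from a Gaussian copula. Fu et al. [6] added leverage weights, smoothing and a penalty for variable selection. The copula makes the correlation matrix an explicit function of $\tau$, so the level no longer enters the covariance through a scalar factor. In the simulations of Ref. [6] with clean normal AR(1) errors, the median still gives smaller average mean square errors than both quartiles. Whether this reflects a general rule does not appear to have been studied.

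Hermite expansions are a standard tool for such comparisons. Gastwirth and Rubin [7] used them for robust location estimators under Gaussian dependence. Marinucci and Wigman [8] and Cammarota and Marinucci [9] found that excursion functionals of random spherical harmonics have variances of smaller order at special thresholds, where a Hermite coefficient vanishes. Ungar [10] showed that averages over spherical caps of exceptional radii can annihilate a nonzero function. Bilyk et al. [11] related cap discrepancy at one radius to the distance of that radius from the zeros of Gegenbauer polynomials. These studies contain the cancellation mechanism used here, but they concern a given process or a sphere of fixed dimension. For arbitrary $n\times n$ correlation matrices, Vybíral [12] and Khare [13] proved inequalities that compare different entrywise powers at the cost of a factor $n$.

In this paper, we compare two quantile levels uniformly over all designs and correlation matrices, under normal errors. We first prove that the median is best for convex nonnegative autocorrelations. We then determine the order of the largest gain over the median on two dense sets of levels, and its logarithmic exponent at almost every level. The three answers are different. The factor $n$ suggested by Refs. [12,13] is never attained, and for almost every level it can be replaced by $(\log n)^{2+o(1)}$.

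Section 2 defines the comparison and states the results. Section 3 works out three examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Quantile estimating equations

Consider $N$ subjects, each with $n$ visits, and the model

$$y_{ij}=\boldsymbol x_{ij}^{\mathrm T}\boldsymbol\beta+\epsilon_{ij},\qquad \epsilon_{ij}=e_{ij}-z,\qquad z=\Phi^{-1}(\tau). \tag{1}$$

The shift by $z$ makes zero the $\tau$th quantile of the error. If the model has an intercept, it absorbs this shift and the slopes do not depend on $\tau$. Let $\boldsymbol X_i$ have rows $\boldsymbol x_{ij}^{\mathrm T}$. We use two conditions.

(A1) The vectors $(e_{i1},\dots,e_{in})^{\mathrm T}$ are independent $N(\mathbf 0,\boldsymbol\Gamma)$, where $\boldsymbol\Gamma$ is a positive definite correlation matrix.

(A2) The $\boldsymbol X_i$ are bounded, independent and identically distributed, and independent of the errors, and $\mathbb E\boldsymbol X_1^{\mathrm T}\boldsymbol X_1$ is nonsingular.

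With unit leverage weights, the estimating equations of Refs. [5,6] are

$$\sum_{i=1}^N\boldsymbol X_i^{\mathrm T}\boldsymbol V^{-1}\boldsymbol S_i=\mathbf 0,\qquad S_{ij}=\tau-I(y_{ij}\le\boldsymbol x_{ij}^{\mathrm T}\boldsymbol\beta), \tag{2}$$

where $V_{jj'}=\Phi_2(z,z,\Gamma_{jj'})-\tau^2$ and $\Phi_2$ is the standard bivariate normal distribution function. Let $H_k$ be the probabilists' Hermite polynomials, so that $H_2(z)=z^2-1$. Plackett's identity and Mehler's formula give

$$K_z(\rho):=\frac{\Phi_2(z,z,\rho)-\tau^2}{\phi^2(z)}=\int_0^\rho\frac{e^{z^2r/(1+r)}}{\sqrt{1-r^2}}\,dr=\sum_{k\ge1}b_k\rho^k,\qquad b_k=\frac{H_{k-1}^2(z)}{k!}. \tag{3}$$

At the median, $K_0(\rho)=\arcsin\rho=\sum_ka_k\rho^k$. Here $a_k=0$ for even $k$ and $a_k\asymp k^{-3/2}$ for odd $k$.

Write $K_z[\boldsymbol\Gamma]$ for the matrix with entries $K_z(\Gamma_{jj'})$. It is positive definite because $b_1=1$ and all $b_k\ge0$. As $N\to\infty$, the $\sqrt N$-scaled consistent root of (2) has asymptotic covariance [4,5]

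$$\boldsymbol\Sigma_\tau=\big\{\mathbb E\,\boldsymbol X_1^{\mathrm T}K_z[\boldsymbol\Gamma]^{-1}\boldsymbol X_1\big\}^{-1}. \tag{4}$$

The same matrix, for the active covariates, appears in the oracle property of Ref. [6]. All our results concern (4). The largest gain of level $\tau$ over the median is

$$G_n(\tau)=\sup\frac{\boldsymbol c^{\mathrm T}\boldsymbol\Sigma_{1/2}\boldsymbol c}{\boldsymbol c^{\mathrm T}\boldsymbol\Sigma_\tau\boldsymbol c}, \tag{5}$$

where the supremum is over $\boldsymbol c\ne\mathbf 0$ and all correlation matrices and designs satisfying A1–A2.

### 2.2. Asymptotic properties

We write $\preceq$ for the positive semidefinite order. The positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on $\tau$ but not on $n$, $\boldsymbol\Gamma$ or the design.

**Lemma 2.1:** *$G_n(\tau)$ is the smallest $G$ such that $K_0[\boldsymbol\Gamma]\preceq G\,K_z[\boldsymbol\Gamma]$ for all $n\times n$ correlation matrices, singular ones included. It is unchanged if (5) is restricted to the slope in models with an intercept and one covariate.*

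**Lemma 2.2:** *Let $z\ne0$. For odd $r\ge1$ and odd $k\ge1$, put*

$$\mu_r=\frac{\pi^2r^2}{4z^2}+\frac{z^2}{12}+\frac12,\qquad \delta_k=\min_r|k-\mu_r|.$$

*Then $c\,\delta_k-C/k\le(kb_k/a_k)^{1/2}\le C(\delta_k+1/k)$.*

Lemma 2.1 removes the design from the problem. Lemma 2.2 shows that $b_k/a_k$ is small when $k$ is close to a quadratic sequence determined by $z$.

**Theorem 2.3:** *Under conditions A1–A2, the following statements hold.*

(a) *Suppose that $\Gamma_{jj'}=\varrho(|t_j-t_{j'}|)$ for distinct visit times, where $\varrho:[0,\infty)\to[0,1]$ is convex and nonincreasing with $\varrho(0)=1$. Then $\boldsymbol\Sigma_\tau$ is nondecreasing in $|\tau-1/2|$ with respect to $\preceq$.*

(b) *Suppose that $n\ge2$ and $\boldsymbol\Gamma$ is exchangeable with parameter $\rho$. Then $\boldsymbol\Sigma_{1/2}\preceq\boldsymbol\Sigma_\tau$ for all levels and designs if and only if $\rho\ge\cos\vartheta^*\approx-0.689$, where $\vartheta^*\in(0,\pi)$ solves $\vartheta=\tan(\vartheta/2)$. This always holds when $n\ge3$.*

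Part (a) allows a jump of $\varrho$ at zero. It therefore covers nonnegative exchangeable and AR(1) correlations, and their mixtures with measurement error. The angle in (b) is the one found by Goemans and Williamson [14] for the maximum cut problem.

For general correlations, define $\Psi(M)=\max\{a_k/b_k:k\le M,\ k\text{ odd}\}$, with the value $\infty$ if one of these $b_k$ vanishes.

**Theorem 2.4:** *Fix $\tau\ne1/2$. For all sufficiently large $n$, the gain (5) satisfies the following.*

(a) *$G_n(\tau)\ge c\log n$, and*

$$\tfrac12\min\{\Psi(c\log n),\sqrt n\}\le G_n(\tau)\le C\,\Psi(C\log n).$$

(b) *If $H_{m-1}(z)=0$ for some odd $m$, and $m$ is the least such integer, then*

$$G_n(\tau)\asymp\frac{n}{(\log n)^{2m-1}}.$$

*If there is no such $m$, then $G_n(\tau)=O\{n/(\log n)^A\}$ for every fixed $A$.*

(c) *For Lebesgue-almost every $\tau$, $G_n(\tau)=(\log n)^{2+o(1)}$.*

(d) *If $z^2/\pi^2$ is rational, then $G_n(\tau)\asymp\log n$.*

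The zeros of the even Hermite polynomials are dense, and so are the values of $z$ in (d). Hence all three rates occur in every interval of levels. The largest order, $n/(\log n)^5$, occurs only at $\tau=\Phi(\pm1)\approx0.159,\ 0.841$. The next, $n/(\log n)^9$, occurs at the zeros of $H_4$, where $\tau\approx0.010,\ 0.229,\ 0.771,\ 0.990$.

The reason lies in the series (3). With $n$ visits, the variance can be concentrated on a single degree $k$ when $k$ is below a multiple of $\log n$, and the gain is then about $a_k/b_k$. Higher degrees cannot be separated well enough from their neighbours to give a gain of larger order than $\log n$.

The normal margins are not essential to these orders. Suppose that the errors have a Gaussian copula and a common density $f$, positive and continuous at the two quantiles. Then (4) is only multiplied by $\{\phi(z)/f(F^{-1}(\tau))\}^2$.

## 3. Examples

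We illustrate the results by calculation rather than simulation.

**Case 1: AR(1) errors.** The normal simulations of Ref. [6] use four visits and correlation parameters $0$, $0.5$ and $0.9$. Theorem 2.3(a) applies to all three. It agrees with the ordering of the average mean square errors of the unweighted AR(1) method in Tables 4 and 7 of that paper.

**Case 2: Periodic errors.** Let $n\ge8$ and $\Gamma_{jj'}=\rho\cos\{2\pi(j-j')/n\}$ for $j\ne j'$, with $0<\rho<1$. This describes a cycle with subject-specific amplitude and phase, observed with noise. Take an intercept and the covariate $\pm\cos(6\pi j/n)$, with a random sign for each subject.

Both columns are eigenvectors of the circulant matrix $K_z[\boldsymbol\Gamma]$, so (2) is ordinary QR. The slope has asymptotic variance $2\lambda_z/n$, where

$$\lambda_z=K_z(1)-K_z(\rho)+n\sum_kb_k\rho^kp_k$$

and $p_k$ is the probability that a simple random walk is at $3$ modulo $n$ after $k$ steps. We have $p_1=p_2=p_4=0$ and $p_3=1/8$. For $\rho=n^{-1/5}$ this gives

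$$\lambda_z=\frac{(z^2-1)^2}{48}\,n^{2/5}+O(1).$$

Thus the levels $\Phi(\pm1)$ beat the median by a factor of order $n^{2/5}$, even though the errors are stationary and weakly correlated.

**Case 3: Positive correlations.** Split the visits into three equal groups with loadings $\ell_j=u,2u,3u$, where $u=n^{-1/8}$ and $n$ is large. Let $\Gamma_{jj'}=\ell_j\ell_{j'}$ for $j\ne j'$, and let $nv_j=3,-3,1$ in the three groups. Then

$$\boldsymbol v^{\mathrm T}K_z[\boldsymbol\Gamma]\boldsymbol v=\frac19\sum_kb_ku^{2k}(3-3\cdot2^k+3^k)^2+O(1/n).$$

The terms $k=1,2$ vanish, so this is of order $u^6$ at $z=0$ and $O(u^8)$ at $z=\pm1$. The design in the proof of Lemma 2.1 then gives a gain of order at least $n^{1/4}$. Hence positive correlation alone cannot replace the hypothesis of Theorem 2.3(a).

## 4. Conclusions

Under normal errors, the median is the most efficient level for the usual nonnegative correlation structures. Without such structure, it can lose to any other level by an unbounded factor, whose order depends on how close $\Phi^{-1}(\tau)$ comes to the zeros of even Hermite polynomials.

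These rates are suprema over designs and correlations. The number of subjects tends to infinity before the number of visits, and the constants are not optimized, so the rates do not predict large gains in studies with few visits. Nonconstant leverage weights and misspecified working matrices are not covered.

## Appendix

We use $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. If a real polynomial $p$ of degree at most $D$ is bounded by one on $[-1,1]$, the classical inequalities of the Markov brothers and Bernstein (see Ref. [15]) give

$$\sup_{[-1,1]}|p''|\le D^4,\qquad |p^{(i)}(0)|\le D^i,\qquad |p(x)|\le6^D\ \text{ for }x\in\mathbb C,\ |x-1|+|x+1|\le6. \tag{6}$$

**Proof of Lemma 2.1:** If $K_0[\boldsymbol\Gamma]\preceq GK_z[\boldsymbol\Gamma]$, inverting twice in (4) gives $\boldsymbol\Sigma_{1/2}\preceq G\boldsymbol\Sigma_\tau$.

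Conversely, take $\boldsymbol v\ne\mathbf 0$, $\boldsymbol x=K_0[\boldsymbol\Gamma]\boldsymbol v$ and $\boldsymbol X_i=(\mathbf 1,\pm\boldsymbol x)$ with independent symmetric signs. Then (4) is diagonal. By the Cauchy–Schwarz inequality, the ratio of slope variances is

$$\frac{\boldsymbol x^{\mathrm T}K_z[\boldsymbol\Gamma]^{-1}\boldsymbol x}{\boldsymbol x^{\mathrm T}K_0[\boldsymbol\Gamma]^{-1}\boldsymbol x}\ge\frac{\boldsymbol v^{\mathrm T}K_0[\boldsymbol\Gamma]\boldsymbol v}{\boldsymbol v^{\mathrm T}K_z[\boldsymbol\Gamma]\boldsymbol v}.$$

Singular matrices are included by continuity of $K_0$ and $K_z$ on $[-1,1]$. ■

**Proof of Lemma 2.2:** We may assume that $z>0$ and, by adjusting $C$, that $k$ is large. The function $\psi(t)=e^{-t^2/4}H_{k-1}(t)/H_{k-1}(0)$ satisfies

$$\psi''+Q\psi=0,\qquad Q(t)=k-\tfrac12-\tfrac{t^2}4,\qquad\psi(0)=1,\quad\psi'(0)=0.$$

Put $\theta(t)=\int_0^t\sqrt Q$ and $y=\{Q/Q(0)\}^{1/4}\psi$. For $0\le t\le z$,

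$$\frac{d^2y}{d\theta^2}+y=\Big(\frac{Q''}{4Q^2}-\frac{5Q'^2}{16Q^3}\Big)y=O(k^{-2})\,y,$$

with initial values $1$ and $0$. Since $\theta(z)=O(k^{1/2})$, variation of constants and Gronwall's inequality give $y=\cos\theta+O(k^{-3/2})$.

Expanding the integral gives $\theta(z)=\vartheta(k)+O(k^{-3/2})$, where $\vartheta(x)=z(x-1/2-z^2/12)^{1/2}$. Therefore

$$(b_k/a_k)^{1/2}=e^{z^2/4}|\psi(z)|\asymp|\cos\vartheta(k)+O(k^{-3/2})|.$$

Finally, $\vartheta(\mu_r)=\pi r/2$, and $\vartheta'\asymp k^{-1/2}$ between the two points $\mu_r$ adjacent to $k$. Hence $|\cos\vartheta(k)|\asymp\delta_k/\sqrt k$. ■

**Proof of Theorem 2.3:** Put $w=z^2$. By (3),

$$D_w(\rho):=\frac{\partial K_z(\rho)}{\partial w}=\int_0^\rho\frac r{1+r}\,\frac{e^{wr/(1+r)}}{\sqrt{1-r^2}}\,dr.$$

This is nonnegative on $(-1,1]$, and increasing and convex on $[0,1]$.

In (a), $D_w\circ\varrho$ is therefore nonnegative, nonincreasing and convex. It is the sum of a nonnegative constant, a nonnegative multiple of $I(t=0)$, and a continuous convex function decreasing to zero. The even extension of the last term is positive definite by Pólya's criterion. Hence $D_w[\boldsymbol\Gamma]\succeq0$, so $K_z[\boldsymbol\Gamma]$ and $\boldsymbol\Sigma_\tau$ are nondecreasing in $w$.

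In (b), the proof of Lemma 2.1 shows that the assertion is equivalent to $K_0[\boldsymbol\Gamma]\preceq K_z[\boldsymbol\Gamma]$ for all $z$. The eigenspaces do not depend on $z$. The eigenvalue $K_z(1)+(n-1)K_z(\rho)$ is nondecreasing in $w$. With $\vartheta=\arccos\rho$, the other eigenvalue is

$$K_z(1)-K_z(\rho)=\int_0^\vartheta\exp\Big(\frac{w\cos t}{1+\cos t}\Big)dt. \tag{7}$$

It is convex in $w$, with derivative $\vartheta-\tan(\vartheta/2)$ at zero. It is thus minimized at $w=0$ exactly when $\vartheta\le\vartheta^*$. For $n\ge3$, positive definiteness forces $\rho>-1/2$. ■

We now prepare the proof of Theorem 2.4. Fix $z\ne0$ and let $n$ be large. Write $\Gamma_{jj'}=\boldsymbol u_j^{\mathrm T}\boldsymbol u_{j'}$ with unit vectors $\boldsymbol u_j\in\mathbb R^n$. For $\boldsymbol v\in\mathbb R^n$, put

$$\boldsymbol T_k=\sum_jv_j\boldsymbol u_j^{\otimes k},\qquad s_k=\|\boldsymbol T_k\|^2=\sum_{j,j'}v_jv_{j'}\Gamma_{jj'}^k,\qquad \mathcal V_0=\sum_ka_ks_k,\qquad\mathcal V=\sum_kb_ks_k.$$

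Both sums are finite. By Lemma 2.1, $G_n(\tau)$ is the best constant $G$ in $\mathcal V_0\le G\,\mathcal V$.

By Lemma 2.2, there is a constant $\Delta\ge1$ such that

$$b_k\ge c\,a_k\delta_k^2/k\qquad\text{for odd $k$ with }\delta_k\ge\Delta. \tag{8}$$

Call an odd $k$ *exceptional* if $\delta_k<\Delta$. Since $\mu_r$ is quadratic in $r$, any interval of length $y\ge1$ contains at most $C\sqrt y$ exceptional integers. For all other odd $k$, (8) gives $s_k\le Ck^{5/2}\mathcal V$.

Let $\sigma(y)=\inf\{s_k:k\ge y,\ k\text{ odd}\}$, which is nondecreasing. For large $i$, a fixed proportion of the odd $k\in[2^i,2^{i+1})$ have $\delta_k\ge c\sqrt k$. By (8), their coefficients $b_k$ sum to at least $c2^{-i/2}$. Hence $\sum_{i\ge0}2^{-i/2}\sigma(2^i)\le C\mathcal V$, and consequently

$$\sigma(y)\le C\sqrt y\,\mathcal V,\qquad\sum_ka_k\sigma(yk)\le C\sqrt y\,\mathcal V\qquad(y\ge1). \tag{9}$$

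**Lemma A.1:** *Let $L=\lceil\log n\rceil$, let $m\le L$ be odd, and put $W=4(4L)^m/m!$. With $C$ independent of $m$,*

$$G_n(\tau)\ge\frac{a_m}{b_m+CW^2/(Ln)}.$$

**Proof:** Put $h=1/(8L)$. For a polynomial $p$ of degree at most $L$, let $q(t)=p(t+h)-p(t)$. Then $hp'=\sum_{i\ge0}B_ih^iq^{(i)}/i!$, where the Bernoulli numbers satisfy $|B_i|\le i!$. Differentiating $m-1$ times and applying (6) on $[-1/4,1/4]$ gives

$$|p^{(m)}(0)|/m!\le W\sup_{|t|\le1/4}|q(t)|.$$

By the Hahn–Banach and Carathéodory theorems, there are at most $L+1$ points $t_i\in[-1/4,1/4]$ and nonzero weights with $\sum_i|\omega_i|\le W$ such that

$$c_k:=\sum_i\omega_i\{(t_i+h)^k-t_i^k\}=I(k=m),\qquad1\le k\le L.$$

For $k>L$ we have $c_k^2\le4W^2(3/8)^{2L}\le CW^2/(Ln)$.

Put $R_i=\lceil n|\omega_i|/(4W)\rceil$, and take orthonormal vectors $\boldsymbol f_0$ and $\boldsymbol f_{ir}$, $1\le r\le R_i$. For each $(i,r)$, form the pair of unit vectors

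$$t\boldsymbol f_0+\sqrt{1-t^2}\,\boldsymbol f_{ir},\qquad t=t_i+h\ \text{ and }\ t=t_i,$$

with respective weights $v=\omega_i/R_i$ and $v=-\omega_i/R_i$. This uses at most $n/2+2(L+1)\le n$ vectors. Give the remaining visits weight zero.

The component of $\boldsymbol T_k$ along $\boldsymbol f_0^{\otimes k}$ is $c_k$. After this component is removed, the contributions of different pairs are orthogonal. If $\vartheta_i\le2h$ is the angle within a pair of type $i$, it follows that

$$c_k^2\le s_k\le c_k^2+2\sum_i\frac{\omega_i^2}{R_i}(1-\cos^k\vartheta_i).$$

By (7), $\sum_kb_k(1-\cos^k\vartheta_i)\le Ch$. Also $\sum_i\omega_i^2/R_i\le4W^2/n$. Therefore $\mathcal V_0\ge a_m$ and $\mathcal V\le b_m+CW^2/(Ln)$. ■

The next lemma is a form of the rank argument in Refs. [12,13].

**Lemma A.2:** *Let $\boldsymbol M_{p,q}=\sum_jv_j\boldsymbol u_j^{\otimes p}(\boldsymbol u_j^{\otimes q})^{\mathrm T}$, with $p+q$ odd. Then $\|\boldsymbol M_{p,q}\|_*^2\le n\sigma(p+q)$.*

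**Proof:** For any matrix $\boldsymbol B$ and any $i\ge0$, the trace inner products satisfy $\langle\boldsymbol B,\boldsymbol M_{p,q}\rangle=\langle\boldsymbol B\otimes\boldsymbol I,\boldsymbol M_{p+i,q+i}\rangle$. The last matrix has rank at most $n$ and squared Frobenius norm $s_{p+q+2i}$. The inner product is thus at most $\|\boldsymbol B\|(ns_{p+q+2i})^{1/2}$. Take the infimum over $i$ and the supremum over $\|\boldsymbol B\|\le1$. ■

**Lemma A.3:** *There is a constant $C_1$ such that $\mathcal V_0\le C\sum_{k\le C_1\log n}a_ks_k+C\,\mathcal V\log n$.*

**Proof:** Put $q=\lceil\log_2n\rceil$.

*Step 1: a finite difference bound.* We show that, for odd $k$ and integers $h\ge1$ with $4qh\le k/2$,

$$\Big|\sum_{|i|\le q}(-1)^i\binom{2q}{q+i}s_{k+4hi}\Big|\le2n\,\sigma(65q^3k). \tag{10}$$

Put $k_0=k-4qh$ and $p(y)=(1-y^2)^{2q}$. Up to sign, the sum equals $\sum_{j,j'}v_jv_{j'}\Gamma_{jj'}^{k_0}p(\Gamma_{jj'}^{2h})$.

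Let $l=(4q)^4$, and let $\bar\zeta$ be the average of $l$ independent signs with mean $y$. The operator $f\mapsto\mathbb Ef(\bar\zeta)$ preserves the polynomials of degree at most $4q$. By Taylor's formula and (6), its distance from the identity on that space, in the supremum norm on $[-1,1]$, is at most $(4q)^4/(2l)=1/2$. Hence $p(y)=\mathbb Ef(\bar\zeta)$ for a polynomial $f$ with $\sup_{[-1,1]}|f|\le2$.

We realize these signs by swap operators, as in Ref. [16]. Let $\boldsymbol w_j=\boldsymbol u_j^{\otimes h}$ and $\boldsymbol\xi_{jj'}=\boldsymbol w_j^{\otimes l}\otimes\boldsymbol w_{j'}^{\otimes l}$. For $1\le i\le l$, let $\boldsymbol F_i$ exchange factors $i$ and $l+i$, and let $\bar{\boldsymbol F}$ be the average of the $\boldsymbol F_i$. These are commuting symmetric involutions. A product of $\nu$ distinct ones has quadratic form $\Gamma_{jj'}^{2h\nu}$ at $\boldsymbol\xi_{jj'}$, which is the corresponding moment of independent signs with mean $\Gamma_{jj'}^{2h}$. Therefore

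$$\Gamma_{jj'}^{k_0}p(\Gamma_{jj'}^{2h})=(\boldsymbol u_j^{\otimes k_0}\otimes\boldsymbol\xi_{jj'})^{\mathrm T}\{\boldsymbol I\otimes f(\bar{\boldsymbol F})\}(\boldsymbol u_{j'}^{\otimes k_0}\otimes\boldsymbol\xi_{jj'}).$$

After summation with weights $v_jv_{j'}$, this pairs a matrix of norm at most $2$ with $\boldsymbol M_{k_0+hl,hl}\otimes\boldsymbol M_{hl,k_0+hl}$, up to a permutation of tensor factors. Lemma A.2 and $k_0+2hl\le65q^3k$ give (10).

*Step 2: degrees close to the points $\mu_r$.* Let $\eta>0$ be small. Until $\eta$ is fixed, the constants do not depend on it. For odd $r\ge\sqrt q/\eta$, put

$$h_r=\lceil\Delta\eta r/\sqrt q\rceil,\qquad I_r=\{k\text{ odd}:|k-\mu_r|<h_r\},\qquad\mathcal I=\bigcup_rI_r.$$

Then $\Delta\le h_r\le2\Delta\eta r/\sqrt q$. For small $\eta$, every $k\in I_r$ has $\mu_r$ as its nearest point of the sequence, and $4qh_r\le8\Delta\eta^2r^2\le k/2$.

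Apply (10) with $h=h_r$, and use $\binom{2q}{q+i}\le e^{-i^2/(2q)}\binom{2q}q$ and $\binom{2q}q\ge n^2/(2q+1)$. For $k\in I_r$ we obtain

$$a_ks_k\le C\sum_{0<|i|\le q}e^{-i^2/(2q)}a_{k'}s_{k'}+\frac{Cq}n\,a_k\sigma(65q^3k),\qquad k'=k+4h_ri. \tag{11}$$

By (9), the last terms sum over $k$ to at most $C\mathcal V$.

Fix an odd $k'$, and let $\mu_{r'}$ be its nearest point. Since $I_r$ has diameter less than $4h_r$, each $r$ yields at most one pair $(k,i)$ in (11) that leads to $k'$. For such a pair, $k'\notin I_r$ and

$$5h_r|i|\ge|k'-\mu_r|\ge\tfrac12|\mu_r-\mu_{r'}|\ge c\,r|r-r'|.$$

Its coefficient is therefore at most $C\exp\{-c(r-r')^2/\eta^2\}$. So the total coefficient of $a_{k'}s_{k'}$ is at most $C$. If $k'\in\mathcal I$, then $k'\in I_{r'}$ and the index $r=r'$ does not occur. The total is then at most $1/2$ once $\eta$ is fixed small enough. Summing (11) over $\mathcal I$ gives

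$$\sum_{k\in\mathcal I}a_ks_k\le C\sum_{k\notin\mathcal I}a_ks_k+C\mathcal V.$$

Finally, choose $C_1$ so large that the nearest index of every $k>C_1\log n$ is at least $\sqrt q/\eta$. An odd $k>C_1\log n$ outside $\mathcal I$ then has $\delta_k\ge\max(\Delta,c\sqrt{k/q})$. By (8), $a_k\le Cq\,b_k$, which completes the proof. ■

**Lemma A.4:** *Fix an integer $A\ge1$. For odd $k$ with $A\le k\le C_1\log n$,*

$$s_k\le Ck^{A+2}\,n(\log n)^{1-2A}\,\mathcal V,$$

*where $C$ depends only on $z$ and $A$.*

**Proof:** *Step 1: decomposition by dimension.* Assume $s_k>0$. Put $\boldsymbol T=\boldsymbol T_k/\sqrt{s_k}$ and $P(\boldsymbol u)=\langle\boldsymbol T,\boldsymbol u^{\otimes k}\rangle$, so that $\sqrt{s_k}=\sum_jv_jP(\boldsymbol u_j)$. Viewed as an $n\times n^{k-1}$ matrix, $\boldsymbol T$ has $i$th singular value at most $i^{-1/2}$.

For $0\le r\le\lceil\log_2n\rceil$, let $\boldsymbol\Pi_r$ project onto its first $\min(2^r,n)$ left singular vectors, completed to a basis if necessary. Put $\boldsymbol\Pi_{-1}=\mathbf 0$ and $P_r(\boldsymbol u)=P(\boldsymbol\Pi_r\boldsymbol u)-P(\boldsymbol\Pi_{r-1}\boldsymbol u)$. Then $P=\sum_rP_r$. Telescoping and the symmetry of $\boldsymbol T$ give

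$$P_r(\boldsymbol u)=(\boldsymbol\Pi_r\boldsymbol u)^{\mathrm T}\boldsymbol B_r(\boldsymbol\Pi_r\boldsymbol u)^{\otimes(k-1)},\qquad \boldsymbol B_r=(\boldsymbol\Pi_r-\boldsymbol\Pi_{r-1})\boldsymbol T\sum_{i=0}^{k-1}\boldsymbol\Pi_r^{\otimes i}\otimes\boldsymbol\Pi_{r-1}^{\otimes(k-1-i)},$$

and $\|\boldsymbol B_r\|\le k2^{(1-r)/2}$.

Fix $r$, write $\boldsymbol\Pi=\boldsymbol\Pi_r$, and define for polynomials $w$

$$\Lambda(w)=\sum_jv_jP_r(\boldsymbol u_j)\,w(\|\boldsymbol\Pi\boldsymbol u_j\|^2).$$

We need to bound $\Lambda(1)$.

*Step 2: two bounds on $\Lambda$.* The coefficient tensor $(\boldsymbol\Pi_r^{\otimes k}-\boldsymbol\Pi_{r-1}^{\otimes k})\boldsymbol T$ of $P_r$ has norm at most one, and $\boldsymbol\Pi$ has Frobenius norm at most $2^{r/2}$. Hence

$$|\Lambda(t^i)|\le2^{ri/2}\sqrt{s_{k+2i}}. \tag{12}$$

Next, if $w(t)=\sum_{\nu=0}^l\gamma_\nu\binom l\nu t^\nu(1-t)^{l-\nu}$, then

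$$|\Lambda(w)|\le\|\boldsymbol B_r\|\{n\sigma(k+2l)\}^{1/2}\max_\nu|\gamma_\nu|\Big(\frac{\nu+k}{l+k}\Big)^{k/2}. \tag{13}$$

To prove this, consider on symmetric tensors of order $l+p$ the map

$$\boldsymbol U_p=\bigoplus_{\nu=0}^l\binom{l+p}{\nu+p}^{1/2}\boldsymbol\Pi^{\otimes(\nu+p)}\otimes(\boldsymbol I-\boldsymbol\Pi)^{\otimes(l-\nu)}.$$

It is a contraction, since including the terms $-p\le\nu<0$ would make it an isometry. For a unit vector $\boldsymbol u$,

$$P_r(\boldsymbol u)w(\|\boldsymbol\Pi\boldsymbol u\|^2)=\langle\boldsymbol U_1\boldsymbol u^{\otimes(l+1)},\boldsymbol D\,\boldsymbol U_{k-1}\boldsymbol u^{\otimes(l+k-1)}\rangle,$$

where $\boldsymbol D$ is block diagonal with blocks

$$\gamma_\nu\binom l\nu\Big\{\binom{l+1}{\nu+1}\binom{l+k-1}{\nu+k-1}\Big\}^{-1/2}\boldsymbol B_r\otimes\boldsymbol I.$$

For $p\le k$ we have $\binom l\nu/\binom{l+p}{\nu+p}\le\{(\nu+k)/(l+k)\}^p$. Lemma A.2 now gives (13).

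*Step 3: choice of $w$.* We need low degree for (12) and decaying $\gamma_\nu$ for (13). The construction is modelled on the Chebyshev approximation of the OR function [17]. Let $\kappa$ be the largest odd integer such that

$$(6\cdot2^{r/2})^D\le n^{1/4},\qquad D=A(\kappa-1)/2.$$

Then $c\log n/(r+1)\le\kappa\le C\log n$. Put $l=\kappa^2$, and define the polynomial $F$ of degree $D$ by

$$F(\sin^2\theta)=\Big(\frac{\sin\kappa\theta}{\kappa\sin\theta}\Big)^A.$$

It satisfies $F(0)=1$ and $|F(\nu/l)|\le\min(1,\nu^{-A/2})$ for $0\le\nu\le l$.

Let $w_0(t)=\mathbb EF\{\mathrm{Bin}(l,t)/l\}$. This polynomial has degree at most $D$, satisfies $w_0(0)=1$, and is bounded by one on $[0,1]$. By (6) with $x=2t-1$, it is bounded by $6^D$ on the unit circle, and so are its coefficients.

We next remove the exceptional degrees. Let $\mathcal D=\{1\le i\le D:k+2i\text{ is exceptional}\}$. It has at most $C\sqrt y$ elements below any $y\ge1$, so $\sum_{i\in\mathcal D}1/i\le C$ uniformly in $k$. By the Müntz distance formula [15], the distance in $L^2[0,1]$ from $\lambda^{A/2}$ to the span of $\{\lambda^{A/2+i}:i\in\mathcal D\}$ is

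$$(A+1)^{-1/2}\prod_{i\in\mathcal D}\frac i{i+A+1}\ge c.$$

Hence there is a function $g$ with $\|g\|_{L^2}\le C$, $\int_0^1g\lambda^{A/2}d\lambda=1$, and $\int_0^1g\lambda^{A/2+i}d\lambda=0$ for $i\in\mathcal D$. Set

$$w(t)=\int_0^1w_0(\lambda t)\lambda^{A/2}g(\lambda)\,d\lambda.$$

Then $w(0)=1$, the coefficients of $t^i$ vanish for $i\in\mathcal D$, and the others are at most $C6^D$ in absolute value. Since $k+2D\le C\log n$, inequality (12) and the bound for nonexceptional degrees give

$$|\Lambda(w-1)|\le Cn^{1/4}(\log n)^{9/4}\sqrt{\mathcal V}. \tag{14}$$

By binomial thinning, the coefficients of $w$ in (13) are

$$\gamma_\nu=\int_0^1\mathbb EF(Y/l)\,\lambda^{A/2}g(\lambda)\,d\lambda,\qquad Y\sim\mathrm{Bin}(\nu,\lambda).$$

The identity $\binom\nu y/\binom{y+A}A=\binom{\nu+A}{y+A}/\binom{\nu+A}A$ yields

$$\mathbb EF^2(Y/l)\le2^A\,\mathbb E\binom{Y+A}A^{-1}\le\frac{2^AA!}{\{\lambda(\nu+1)\}^A}.$$

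Thus $|\gamma_\nu|\le C(\nu+1)^{-A/2}$. Because $k\ge A$ and $\nu+k\le k(\nu+1)$, the maximum in (13) is at most $Ck^{A/2}\kappa^{-A}$. By (9), $\sigma(k+2l)\le C\mathcal V\log n$. Therefore

$$|\Lambda(w)|\le Ck^{1+A/2}\,2^{-r/2}(r+1)^A(\log n)^{1/2-A}\sqrt{n\mathcal V}. \tag{15}$$

Add (14) and (15) and sum over $r$. The series $\sum_r2^{-r/2}(r+1)^A$ converges, and the terms (14) are of smaller order in total. Squaring proves the lemma. ■

**Proof of Theorem 2.4:** (a) Every $\mu_r$ lies within distance one of an odd $k$, for which $a_k/b_k\ge ck$ by Lemma 2.2. Hence $\Psi(M)\ge cM$ for $M\ge1$. Lemma A.3 then gives $G_n(\tau)\le C\Psi(C_1\log n)$.

For odd $m\le c\log n$ with $c$ small, the quantity in Lemma A.1 satisfies $W\le4(4eL/m)^m\le4n^{1/8}$. So $CW^2/(Ln\,a_m)\le n^{-1/2}$ for large $n$, and $G_n(\tau)\ge(b_m/a_m+n^{-1/2})^{-1}$. Maximizing over $m$ gives both lower bounds.

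(b) The lower bound is Lemma A.1 with $b_m=0$ and $m$ fixed. For the upper bound, use Lemma A.3 and split the odd degrees into three ranges.

- For $k<m$, we have $b_k>0$, so $s_k\le C\mathcal V$.
- For $m\le k<2m+2$, Lemma A.4 with $A=m$ gives $s_k\le Cn(\log n)^{1-2m}\mathcal V$.
- For $2m+2\le k\le C_1\log n$, Lemma A.4 with $A=2m+2$ gives $s_k\le Cn(\log n)^{3-A}\mathcal V$, which is the same bound.

Since $\sum_ka_k=\pi/2$, the first claim follows. If no odd $b_k$ vanishes, the first and third arguments, split at an arbitrary fixed $A$, give $G_n(\tau)\le Cn(\log n)^{3-A}$.

(c) By (a), it suffices to prove $\Psi(M)=M^{2+o(1)}$ for almost every $z>0$. Fix $0<\varepsilon<1$, and let $z$ range over a compact subinterval of $(0,\infty)$.

For the upper bound, let $k$ be large. The inequality $|\mu_r-k|<1$ requires $r\asymp\sqrt k$, and for such $r$ we have $d\mu_r/dz\le-ck$. So $\{z:\delta_k<k^{-1/2-\varepsilon}\}$ has measure at most $Ck^{-1-\varepsilon}$. By the Borel–Cantelli lemma and Lemma 2.2, almost every $z$ satisfies $a_k/b_k\le Ck^{2+2\varepsilon}$ for all large odd $k$. The zeros of Hermite polynomials form a countable set, so $\Psi(M)\le CM^{2+2\varepsilon}$ almost everywhere.

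For the lower bound, put $\alpha=\pi^2/(8z^2)$. Then

$$x_r:=\frac{\mu_r-1}2=\alpha r^2+g(\alpha),\qquad g(\alpha)=\frac{\pi^2}{192\alpha}-\frac14.$$

Let $J$ be a large power of two and $H=\lfloor J^{1-\varepsilon}\rfloor$. Let $E_J$ be the set of $\alpha$ for which no odd $r\in[J,2J]$ has $x_r$ within $1/H$ of an integer.

Selberg's construction [18, Chapter 1] gives a real trigonometric polynomial $F$ of degree at most $H$ that lies below the indicator of $[-1/H,1/H]$ modulo one, with $\hat F(0)\ge1/H$ and $|\hat F(h)|\le3/H$. On $E_J$ we have $\sum_rF(x_r)\le0$, and therefore

$$|R(\alpha)|\ge\frac J{4H},\qquad R(\alpha)=\sum_{h=1}^H\hat F(h)\sum_re^{2\pi\mathrm ihx_r},$$

where $r$ runs over the odd integers in $[J,2J]$.

Take a smooth $\chi\ge0$ with compact support in $(0,\infty)$, and expand $\int|R|^2\chi\,d\alpha$. The phases are $\alpha(hr^2-h'r'^2)+(h-h')g(\alpha)$. If $|hr^2-h'r'^2|>J^{\varepsilon/4}\max(h,h')$, repeated integration by parts shows that the oscillatory integral is $O(J^{-4})$. The remaining quadruples satisfy

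$$|\log(h/h')-2\log(r'/r)|\le\xi:=2J^{\varepsilon/4-2}.$$

We count them by the spacing argument of Fouvry and Iwaniec [19]. Let $Q(Y)$ count the quadruples of positive integers $y_i\le Y$ with $|\log\{y_1y_2/(y_3y_4)\}|\le\xi$. Partitioning the line into intervals of length $\xi$ and applying the Cauchy–Schwarz inequality bounds our count by $3\{Q(H)Q(2J)\}^{1/2}$.

For given $y_1,y_2$, the product $y_3y_4$ has at most $1+2\xi Y^2$ possible values. The divisor bound thus gives $Q(Y)\le CY^2J^{\varepsilon/2}$ for $Y\le2J$. It follows that

$$\int|R|^2\chi\,d\alpha\le\frac{CJ^{1+\varepsilon/2}}H,\qquad\int_{E_J}\chi\,d\alpha\le CJ^{-\varepsilon/2}.$$

The last bound is summable over powers of two. Hence, for almost every $z$ and every large such $J$, some odd $k\asymp J^2$ has $\delta_k\le2/H$. Lemma 2.2 gives $a_k/b_k\ge ckH^2\ge ck^{2-\varepsilon}$, so $\Psi(M)\ge cM^{2-\varepsilon}$ for all large $M$. Letting $\varepsilon$ tend to zero along a sequence proves (c).

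(d) The numbers $\pi^2r^2/(4z^2)$ are rationals with a common denominator, whereas $z^2/12$ is irrational. Hence $\inf_k\delta_k>0$, and Lemma 2.2 gives $a_k/b_k\le Ck$ for large odd $k$. Since $z$ is transcendental, no $b_k$ vanishes. Thus $\Psi(M)\le CM$, and (a) completes the proof. ■
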